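# A Short Convergence Proof for Objective Improvement in Stochastic Games

Claude

*Autonomous unpublished manuscript*

***Abstract*—** The *objective improvement algorithm* of Dell'Erba, Schewe, and Trivedi solves a stochastic reachability game by discounting it, adding random noise, and minimizing a sequence of linear objectives over one polyhedron. We give a short, self-contained proof that it almost surely avoids degeneracy and terminates with optimal strategies for the perturbed game. Earlier proofs find an improvement by solving an auxiliary game. We find one by substituting a 0/1 vector into a linear identity, which also shows that changing a single action always suffices.

For a discount factor $\lambda$ close to 1, the strategies are optimal in the original game too, provided that the game is stopping or the noise is at most a small, game-dependent multiple of $1-\lambda$. This proviso is missing from the published theorem and cannot be dropped: with noise drawn from all of $[0,1-\lambda]$, the algorithm fails with constant probability on a two-state game.

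## I. Introduction

A controller that must reach a target despite both chance and an uncooperative environment is a strategy in a stochastic game [1]. Algorithms for these games supply the guarantees on which controller synthesis relies, so their correctness arguments should be easy to check. This paper simplifies the argument for one recent algorithm.

**Algorithms for Stochastic Games.** Condon [2] reduced simple stochastic games to finding a local optimum of a quadratic program with linear constraints. Objective improvement keeps the constraints and replaces the objective by a sequence of linear ones, each measuring how far one joint policy is from satisfying the Bellman equations. Dell'Erba, Dumas, and Schewe [3] introduced it for deterministic discounted games. Dell'Erba, Schewe, and Trivedi [4] extended it to stochastic reachability games, and their Theorem 1 is our subject.

The crux is to show that an objective with a positive minimum can be improved at the current corner or an adjacent one. The proofs in [3] and [4], the only ones we know, handle the hard case in the same way. They construct a subgame and invoke the existence of its solution. They then move a small distance towards that solution to stay feasible, and convert the move into a simplex step using two non-degeneracy properties.

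**A Shorter Argument.** We use only the fact that an average of numbers in $[0,1]$ lies in $[0,1]$. It lets us prescribe, state by state, the sign of all slacks. Applied to the optimality certificate of the current linear program, it exhibits an improving switch. This step needs no subgame, no fixed-point or determinacy theorem, and no randomness in the objective. It also names the action to change, so no search through adjacent corners is needed.

We further prove the passage back to the original game, for which [4] appeals to a known property of discounting. That property does not account for the noise, and Section IV shows that the unrestricted claim is false. Theorem 1 below establishes the claims of [4] in full for the perturbed game and for stopping games. For all other games, it recovers optimality in the original game by shrinking the noise.

**Related Ideas.** Simple stochastic games reduce to generalized linear complementarity problems with a P-matrix [5]. Our sign argument is an elementary relative of the sign non-reversal property of such matrices [6], and of its classical use to show that stationary points of the associated quadratic program are solutions [7]. Mangasarian [8] studied successive linear programs for general complementarity problems, where they may halt at a stationary point that is not a solution. Our non-degeneracy lemma is the standard perturbation argument, also used in [3], [4], and the limit $\lambda\to1$ follows Blackwell [9]. None of these results is assumed. Our contribution is the direct proof of the improvement step and the corrected noise condition.

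## II. Problem Definition

*Definition 2.1 (Stochastic Reachability Game):* A game $\mathcal G$ has a set $S=S_{\rm Min}\uplus S_{\rm Max}$ of $n\ge1$ states and two additional sinks, $s_a$ (accepting) and $s_r$ (rejecting). Each $s\in S$ has a finite nonempty action set $A(s)$. Each *pair* $e=(s,a)$ with $a\in A(s)$ has a distribution $p(\cdot\mid e)$ on $S\cup\{s_a,s_r\}$. The set of pairs is $E$.

**Semantics.** The owner of the current state picks an action, and the next state is drawn from $p$. Strategies may use memory and randomization. For strategies $\mu$ of Min and $\nu$ of Max, let $\mathit{Reach}_{\mu,\nu}(s)$ be the probability of reaching $s_a$ from $s$. Let $\tau\le\infty$ be the number of steps until a sink is reached. The game is *stopping* if $\tau<\infty$ almost surely, from every state and under all strategies.

A *joint policy* is a set $\sigma\subseteq E$ containing exactly one pair for each state. It amounts to two positional strategies $\mu$ and $\nu$. It is *co-optimal* if neither player can profit by deviating, that is, if

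$$\mathit{Reach}_{\mu,\nu'}(s)\le \mathit{Reach}_{\mu,\nu}(s)\le \mathit{Reach}_{\mu',\nu}(s)$$

for all states $s$ and all strategies $\mu',\nu'$. Then $\mu$ and $\nu$ are optimal, and the middle term is the value of $s$.

**The Perturbed Game.** Fix $0<\lambda<1$ and $0<\delta\le1-\lambda$. For each $e\in E$, draw $\alpha_e$ uniformly from $[0,\delta]$ and $\beta_e$ uniformly from a fixed interval of positive reals, all independently. The choice in [4] is $\delta=1-\lambda$.

In the *perturbed game* $\mathcal G'$, a pair $e$ behaves as in $\mathcal G$ with probability $\lambda$. Otherwise play is *interrupted*: it moves to $s_a$ with probability $\alpha_e$ and to $s_r$ with probability $1-\lambda-\alpha_e$. This game is stopping, and we write $\mathit{Reach}'$ for its payoff.

## III. Solving Stochastic Reachability Games

**Linear Constraints.** A *valuation* is a vector $V\in\mathbb R^S$, extended by $V(s_a)=1$ and $V(s_r)=0$. Its expectation after playing $e=(s,a)$ in $\mathcal G'$ is

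$$Q_e(V)=\alpha_e+\lambda\sum_{s'}p(s'\mid e)\,V(s').$$

The *slack* of $e$ is the affine function

$$z_e(V)=\begin{cases}V(s)-Q_e(V)&\text{if } s\in S_{\rm Max},\\ Q_e(V)-V(s)&\text{if } s\in S_{\rm Min}.\end{cases}$$

Its gradient $g_e$ does not depend on $\alpha$ or $\beta$. The feasible region and the objective of a joint policy $\sigma$ are

$$P=\{V: z_e(V)\ge0\text{ for all }e\in E\},\qquad f_\sigma=\sum_{e\in\sigma}\beta_e z_e .$$

The following observation drives the proof.

*Observation 1 (Signs):* For every $U\subseteq S$, there is a valuation at which all slacks of states in $U$ are nonnegative and all other slacks are nonpositive.

*Proof:* If $W\in\{0,1\}^S$, then $0\le Q_e(W)\le1$ for every $e$. Hence $W(s)-Q_{(s,a)}(W)$ is nonnegative for all $a$ when $W(s)=1$, and nonpositive for all $a$ when $W(s)=0$. Choose each $W(s)$ to give the required sign. ∎

Taking $U=S$ shows that $P\neq\emptyset$. Moreover, for every joint policy $\sigma$ and every nonzero $d\in\mathbb R^S$,

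$$\langle g_e,d\rangle\ne0\quad\text{for some }e\in\sigma. \tag{1}$$

Indeed, at a state $s$ maximizing $|d(s)|$, every pair $e$ has $|\langle g_e,d\rangle|\ge(1-\lambda)|d(s)|$. Thus $P$ contains no line. A linear objective that is bounded below on a nonempty polyhedron without lines attains its minimum at a corner [10]. This applies to each $f_\sigma$, since $f_\sigma\ge0$ on $P$.

**Objective Improvement Algorithm.** The algorithm of [4] starts from any joint policy $\sigma$ and repeats three steps.

1. Compute a corner $V$ that minimizes $f_\sigma$ over $P$.
2. If $f_\sigma(V)=0$, return $\sigma$ and $V$.
3. Replace $\sigma$ by a joint policy $\sigma'$ such that $f_{\sigma'}(V')<f_\sigma(V)$ at some corner $V'$ equal or adjacent to $V$.

We allow any implementation of Step 3. The one in [4] tries $V$ first and then its neighbors, choosing at each state a pair that minimizes $\beta_ez_e(V')$. That choice minimizes $f_{\sigma'}(V')$ over all $\sigma'$, so it succeeds whenever Step 3 is possible.

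**Avoiding Degeneracy.** As in [4], a linear program is *degenerate* if more than $n$ constraints are tight at some corner, or if its objective is constant along some edge.

*Lemma 1:* Almost surely, (i) at most $n$ slacks vanish at any valuation, and (ii) no $f_\sigma$ is constant along an edge of $P$.

*Proof:* A nonzero linear form in $\alpha$ or in $\beta$ takes any prescribed value with probability zero. We apply this finitely many times.

(i) For any $n+1$ pairs, fix a nontrivial dependence $\sum c_eg_e=0$ among their gradients. Then $\sum c_ez_e$ is a constant function, equal to $\sum\pm c_e\alpha_e$ plus a fixed number. This constant is almost surely nonzero, so these slacks have no common zero.

(ii) The direction $d$ of an edge is orthogonal to $n-1$ independent gradients. Up to scaling, it therefore belongs to a fixed finite set. The slope of $f_\sigma$ in direction $d$ is $\sum_{e\in\sigma}\beta_e\langle g_e,d\rangle$, which is a nonzero form in $\beta$ by (1). ∎

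**Choosing Better Strategies.** We now show that Step 3 is always possible.

*Lemma 2 (Single Switch):* Assume property (i) of Lemma 1. Let the corner $V$ minimize $f_\sigma$ over $P$, with $m=f_\sigma(V)>0$. Then $f_{\sigma'}(V')<m$ for some $\sigma'$ that differs from $\sigma$ at one state and some corner $V'$ equal or adjacent to $V$.

*Proof:* Let $B$ be the set of the $n$ pairs that are tight at $V$. Their slacks form affine coordinates with origin $V$, in which $P$ agrees near $V$ with the nonnegative orthant. As $V$ is a minimizer,

$$f_\sigma=m+\sum_{e\in B}y_ez_e\qquad\text{with all }y_e\ge0. \tag{2}$$

Set $y_e=0$ for $e\notin B$. Let $x_e=\beta_e-y_e$ for $e\in\sigma$, and $x_e=-y_e$ otherwise. Then (2) reads

$$\sum_{e\in E}x_e\,z_e(W)=m>0\qquad\text{for all }W\in\mathbb R^S. \tag{3}$$

Some state has two pairs $e,e'$ with $x_e>0>x_{e'}$. Otherwise, Observation 1, with $U$ the set of states having a negative coefficient, would make every term of (3) nonpositive.

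Now $x_e>0$ forces $e\in\sigma$, and $x_{e'}<0$ forces $e'\in B$. Obtain $\sigma'$ from $\sigma$ by replacing $e$ with $e'$. Let $F$ be the face of $P$ on which all pairs in $B\setminus\{e\}$, including $e'$, are tight. By (2),

$$f_{\sigma'}=f_\sigma-\beta_ez_e=m-x_ez_e\qquad\text{on }F.$$

It remains to find a corner $V'$ of $F$ with $z_e(V')>0$. If $e\notin B$, take $V'=V$. If $e\in B$, then $F$ is an edge leaving $V$ along which $z_e$ grows. It is bounded because $f_{\sigma'}\ge0$ on $P$, and we take its other end. ∎

The numbers $y_e$ are the reduced costs in the final simplex tableau. The proof thus gives an explicit rule: *find a state whose selected pair has $y_e<\beta_e$ and which has another pair with $y_{e'}>0$, and switch to $e'$.*

**Correctness.** The two lemmas yield the main result.

*Theorem 1 (Correctness and Convergence):* Let $\mathcal G$ be any stochastic reachability game.

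- **(a)** For all $0<\lambda<1$ and $0<\delta\le1-\lambda$, almost surely none of the linear programs is degenerate, and the algorithm terminates with a co-optimal policy and the value of $\mathcal G'$.
- **(b)** There are $\lambda_0<1$ and $\kappa\in(0,1]$, depending only on $\mathcal G$, such that the returned policy is also co-optimal in $\mathcal G$ whenever $\lambda\ge\lambda_0$ and $\delta\le\kappa(1-\lambda)$. If $\mathcal G$ is stopping, we can take $\kappa=1$.

In particular, $\delta=(1-\lambda)^2$ works for every game once $\lambda$ is sufficiently close to 1.

*Proof:* (a) Lemma 1 excludes degeneracy, and Lemma 2 makes Step 3 possible. Each round strictly lowers $\min_Pf_\sigma$, so no joint policy recurs. The algorithm therefore stops, with $V\in P$ and $z_e(V)=0$ for all $e\in\sigma$.

If Max follows $\sigma$ in $\mathcal G'$, then the expectation of $V$ at the current state never decreases, whatever Min does. Since play almost surely reaches a sink, Max wins from $s$ with probability at least $V(s)$. Symmetrically, by following $\sigma$, Min holds this probability to at most $V(s)$. So $\sigma$ is co-optimal in $\mathcal G'$, with value $V$.

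(b) Fix a start state and two strategies, and view a play of $\mathcal G'$ as a play of $\mathcal G$ subject to interruption. A play with $\tau<\infty$ is interrupted with probability $1-\lambda^\tau$. A play with $\tau=\infty$ is diverted to $s_a$ with probability at most $\sum_{t\ge0}\lambda^t\delta\le\kappa$. Hence, for every $\alpha$,

$$|\mathit{Reach}'-\mathit{Reach}|\le\mathbb E\big[(1-\lambda^\tau)\mathbf 1_{\tau<\infty}\big]+\kappa\Pr[\tau=\infty], \tag{4}$$

where the right side is computed in $\mathcal G$. The first term tends to 0 as $\lambda\to1$, by bounded convergence. The second is at most $\kappa$, and it vanishes if $\mathcal G$ is stopping.

For each of the finitely many joint policies that are not co-optimal in $\mathcal G$, fix a start state and a profitable deviation of one player. Choose $\lambda_0$ and $\kappa$ so that, in each case and for all $\lambda\ge\lambda_0$, the bound (4) is less than half the profit, both for the policy and for the deviation. For stopping games, $\kappa=1$ will do. All these deviations remain profitable in $\mathcal G'$, so by (a) none of these policies is returned. ∎

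## IV. Evaluation on a Two-State Game

The running example of [4] shows that the noise condition in part (b) cannot be removed. Min owns a state $u$, whose only action leads to $v$. Max owns $v$, where he can either *return* to $u$ or *stop*, reaching each sink with probability $1/2$. The policy that always returns has payoff 0, so only the policy that stops is co-optimal. Both states have value $1/2$, so the qualitative preprocessing of [4] removes neither.

*Proposition 1:* On this game, for every $\lambda\in[1/2,1)$ and $\delta=1-\lambda$, the algorithm outputs a policy that is not co-optimal in $\mathcal G$ with probability at least $1/16$.

*Proof:* With probability $1/16$, both pairs on the cycle have $\alpha_e>\frac34(1-\lambda)$. In $\mathcal G'$, always returning then wins from $v$ with probability greater than $\sum_{t\ge0}\lambda^t\cdot\frac34(1-\lambda)=\frac34$. Stopping wins with probability at most $\frac\lambda2+1-\lambda\le\frac34$. By Theorem 1(a), on this event the algorithm almost surely outputs the policy that returns. ∎

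Noise of order $1-\lambda$ is small in each step, but it accumulates over about $1/(1-\lambda)$ steps when play can avoid the sinks. Thus, if Theorem 1 of [4] is read as asserting optimality in the original game, it needs a restriction such as the one in part (b).

## V. Conclusion

Progress in objective improvement follows from evaluating the optimality certificate of a linear program at one 0/1 vector. The same calculation identifies a single improving switch. Randomness serves only to exclude degeneracy, and the discount factor must be close to 1 only for the return to the original game, where non-stopping games may also require smaller noise. Our argument bounds the number of rounds by the number of joint policies. Whether the explicit switching rule admits a substantially better bound is a question we leave open.

## References

[1] L. S. Shapley, "Stochastic games," *Proceedings of the National Academy of Sciences*, vol. 39, no. 10, pp. 1095–1100, 1953.

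[2] A. Condon, "On algorithms for simple stochastic games," in *Advances in Computational Complexity Theory*, DIMACS Series, vol. 13. American Mathematical Society, 1993, pp. 51–73.

[3] D. Dell'Erba, A. Dumas, and S. Schewe, "An objective improvement approach to solving discounted payoff games," in *GandALF*, 2023, pp. 203–219, arXiv:2310.01008. Extended version: arXiv:2404.04124.

[4] D. Dell'Erba, S. Schewe, and A. Trivedi, "Objective improvement algorithm for controller synthesis in uncertain environments," in *IEEE 64th Conference on Decision and Control (CDC)*, 2025, doi:10.1109/CDC57313.2025.11312600.

[5] B. Gärtner and L. Rüst, "Simple stochastic games and P-matrix generalized linear complementarity problems," in *Fundamentals of Computation Theory*, LNCS, vol. 3623. Springer, 2005, pp. 209–220.

[6] D. Gale and H. Nikaidô, "The Jacobian matrix and global univalence of mappings," *Mathematische Annalen*, vol. 159, pp. 81–93, 1965.

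[7] R. W. Cottle, J.-S. Pang, and R. E. Stone, *The Linear Complementarity Problem*. Academic Press, 1992.

[8] O. L. Mangasarian, "Solution of general linear complementarity problems via nondifferentiable concave minimization," Mathematical Programming Technical Report 96-10, University of Wisconsin–Madison, 1996.

[9] D. Blackwell, "Discrete dynamic programming," *Annals of Mathematical Statistics*, vol. 33, no. 2, pp. 719–726, 1962.

[10] A. Schrijver, *Theory of Linear and Integer Programming*. Wiley, 1986.
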